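# Conjugate Duality in Closed Form: Network Production Functions and Rigidity of the Cobb-Douglas Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the explicit quasiconjugate of the Cobb-Douglas function can be generalized. With every graded acyclic network we associate a concave homogeneous production function. Its quasiconjugate, on the whole orthant, is the function of the reversed network in rescaled variables. This gives explicit duals of vector-maximization problems whose criteria have no nontrivial separable group of inputs. In the opposite direction, we prove that if a continuous quasiconcave strictly increasing function and its quasiconjugate both have rational quasi-supgradients throughout the positive orthant, then the function is an increasing transform of a Cobb-Douglas function. This holds in every dimension, without homogeneity or a bound on the degrees.

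**Keywords** Quasigradient duality · Vector-maximization · Cobb-Douglas function · Self-dual functional form · Birational map

**Mathematics Subject Classification (2020)** 49N15 · 90C29 · 91B38 · 14E05

## 1 Introduction

The conjugate duality of Thach [21] and of Thach and Thang [22] rests on the quasiconjugate

$$f^*(p)=\frac{1}{\sup\{f(x):p^Tx\le 1,\ x\ge 0\}},\qquad p\in\mathbb R^n_+ .$$

Thang [23] extended it to quasiconcave increasing functions and obtained a symmetric dual with zero gap for vector-maximization with homogeneous criteria. To write that dual down, one has to know the quasiconjugates of the criteria. The case worked out in [23, Proposition 2 and Example 1] is the Cobb-Douglas pair

$$f(x)=\prod_i x_i^{\alpha_i},\qquad f^*(p)=\prod_i (p_i/\alpha_i)^{\alpha_i},\qquad \sum_i\alpha_i=1. \tag{1}$$

This pair has two strong properties on the whole positive orthant: $f$ and $f^*$ have the same explicit form, and their quasi-supgradients, $\alpha/x$ and $\alpha/p$, are rational. We show that the first property extends to a large class of nonseparable functions, while the second characterizes (1) up to an increasing transformation.

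The first property has a long history in economics, where $1/f^*$ is the indirect utility function. Self-dual preferences were studied by Samuelson [18], Houthakker [10], Haque [9] and R. Sato [20], and self-dual antinorms by Protasov [16]. The usual smooth family with explicit formulas on both sides consists of the nested C.E.S. functions [19]. These split the inputs into separable groups along a tree and have $O(n)$ parameters. Richer families use implicit equations [13], let an input enter several nests [15], or specify a closed form for the inverse demand [14]. For the square root of a quadratic form, the familiar formula with the inverse matrix holds in general only on part of the orthant.

We replace the tree by a graded acyclic network and prove that quasiconjugation reverses the network (Theorem 1). For every $n\ge4$, two layers already give a family with $\lfloor n^2/4\rfloor$ independent parameters whose generic member has no nontrivial separable group. With more layers, nested C.E.S. formulas can need $n^{\Omega(\log n)}$ occurrences of variables to come within any constant factor. Recursions of power sums on networks are known in discrete choice [4], and our telescoping proof is in the spirit of Redheffer's recurrent inequalities [17]. We are not aware of an earlier statement of the reversal formula.

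The second property is related to homaloidal polynomials, whose gradient maps are birational [6, 7]. These are classified in three variables [5, 6] and for products of linear forms [2, 5]. Fassarella and Pereira [8] reduced products of positive powers of homogeneous polynomials to the polynomial case. They also showed that exponents of mixed sign give birational examples with arbitrarily many factors. In four or more variables there are irreducible examples of arbitrarily large degree [3], and the nonhomogeneous analogue leads to foliations with birational Gauss map [1]. Our main result, Theorem 3, is a complete classification in the setting of [23]: among continuous quasiconcave strictly increasing functions, only increasing transforms of Cobb-Douglas functions have rational quasi-supgradients on both sides throughout the orthant.

Section 2 computes the quasiconjugate of a network function, and Section 3 applies the result to nonseparable criteria. Section 4 studies limits of rational quasi-supgradients. Section 5 uses these limits to prove the classification.

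## 2 Quasiconjugate of a Network Function

Products, quotients and inequalities of vectors are componentwise. We write $e=(1,\dots,1)$, $x^b=\prod_i x_i^{b_i}$ and $\Delta=\{s\ge0:e^Ts=1\}$. We also put $D_j=x_j\,\partial/\partial x_j$ and $D_\xi=\sum_j\xi_jD_j$.

Let $\mathcal F$ be the class of continuous quasiconcave functions $f:\mathbb R^n_+\to\mathbb R_+$ that are strictly increasing, in the sense that $x<x'$ implies $f(x)<f(x')$. A vector $p\ge0$ belongs to the quasi-supdifferential $\partial^*f(x)$ if $p^Tx=1$ and $f(x)f^*(p)=1$. In that case $x$ maximizes $f$ on $\{z\ge0:p^Tz\le1\}$.

We use the following facts for $f\in\mathcal F$ [23, Propositions 3 and 4, Theorems 2 and 3]. The function $f^*$ is quasiconcave and increasing, it is continuous on $\mathbb R^n_{++}$, and $(f^*)^*=f$. The set $\partial^*f(x)$ is nonempty for $x>0$, and

$$p\in\partial^*f(x)\iff x\in\partial^*f^*(p).$$

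For $p>0$ the supremum defining $f^*(p)$ is attained, and only at points with $p^Tx=1$. Hence $\partial^*f^*(p)\neq\emptyset$, and $f^*$ is strictly increasing on $\mathbb R^n_{++}$. At a positive point where $f$ is differentiable with nonzero gradient, Lagrange's rule gives

$$\partial^*f(x)=\{\nabla f(x)/x^T\nabla f(x)\}, \tag{2}$$

and the same is true for $f^*$.

A *graded network* $\mathcal N$ with $n$ inputs consists of:

- an interval $[\ell,h]$ of length one that does not contain $0$;
- subintervals $[\ell_i,h_i]$ of lengths $\alpha_i>0$, for $i=1,\dots,n$;
- weights $A_{ij}\ge0$, for $0\le i\le n$ and $1\le j\le n+1$, such that $A_{ij}>0$ only if $h_i=\ell_j$. Here $h_0=\ell$ and $\ell_{n+1}=h$.

The pairs $(i,j)$ with $A_{ij}>0$ are the arcs of an acyclic graph. We require every input to lie on a path from $0$ to $n+1$. For $x>0$, the *network function* is defined by the recursion

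$$u_0=1,\qquad z_j=\sum_iA_{ij}u_i,\qquad u_j=z_j^{\ell_j/h_j}x_j^{\alpha_j/h_j}\ \ (j\le n),\qquad f_{\mathcal N}(x)=z_{n+1}^{\,h}. \tag{3}$$

The *reversed network* $\mathcal N'$ has the intervals $[-h,-\ell]$ and $[-h_i,-\ell_i]$. Its arcs are those of $\mathcal N$, reversed and with the same weights, and the nodes $0$ and $n+1$ exchange roles.

**Theorem 1** *For every graded network, $f_{\mathcal N}$ extends to a concave positively homogeneous function in $\mathcal F$, and*

$$f_{\mathcal N}^*(p)=f_{\mathcal N'}(p_1/\alpha_1,\dots,p_n/\alpha_n)\qquad\forall p\in\mathbb R^n_+. \tag{4}$$

*The quasi-supgradient maps $\nabla\log f_{\mathcal N}$ and $\nabla\log f^*_{\mathcal N}$ are mutually inverse analytic bijections of $\mathbb R^n_{++}$.*

*Proof* By induction along the arcs, $z_j$ and $u_j$ are homogeneous of degrees $1-\ell/\ell_j$ and $1-\ell/h_j$. So every network function has degree $h-\ell=1$.

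Assume first that $\ell>0$, and put $f=f_{\mathcal N}$ and $g(p)=f_{\mathcal N'}(p/\alpha)$. The recursion for $g$ reads

$$v_{n+1}=1,\qquad r_i=\sum_jA_{ij}v_j,\qquad v_i=r_i^{h_i/\ell_i}(p_i/\alpha_i)^{-\alpha_i/\ell_i}\ \ (i\ge1),\qquad g(p)=r_0^{-\ell}.$$

Thus, for $x,p>0$ and $1\le i\le n$,

$$r_iu_i=(v_iz_i)^{\ell_i/h_i}\,(p_ix_i/\alpha_i)^{\alpha_i/h_i}. \tag{5}$$

Sum $u_iA_{ij}v_j$ over all arcs, first as it stands and then with the factor $h_i=\ell_j$. Grouping the terms by $i$ and by $j$ gives

$$\sum_{i=1}^n(r_iu_i-v_iz_i)=z_{n+1}-r_0,\qquad \sum_{i=1}^n(h_ir_iu_i-\ell_iv_iz_i)=hz_{n+1}-\ell r_0. \tag{6}$$

By (5) and the arithmetic-geometric mean inequality, $h_ir_iu_i-\ell_iv_iz_i\le p_ix_i$. If $f(x)=g(p)=1$, then (6) yields $p^Tx\ge h-\ell=1$. By homogeneity,

$$f(x)g(p)\le p^Tx\qquad\forall x,p>0. \tag{7}$$

Suppose that $r_iu_i=v_iz_i=p_ix_i/\alpha_i$ for all inputs $i$. Then (6) gives $z_{n+1}=r_0=p^Tx$, so equality holds in (7). This situation can be reached from either side. Given $p$, compute $v$ and $r$, and run (3) forward with $x_i=\alpha_iv_iz_i/p_i$. Given $x$, compute $z$ and $u$, and proceed backward with $v_i=r_iu_i/z_i$ and $p_i=\alpha_ir_iu_i/x_i$; by (3), these values satisfy the recursion for $g$. Therefore

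$$f(x)=\inf_{p>0}\frac{p^Tx}{g(p)},\qquad g(p)=\inf_{x>0}\frac{p^Tx}{f(x)}. \tag{8}$$

These formulas extend $f$ and $g$ to concave, increasing, homogeneous, upper semicontinuous functions on $\mathbb R^n_+$. If $x^k\to x$ and $0<\lambda<1$, then eventually $x^k\ge\lambda x$ and so $f(x^k)\ge\lambda f(x)$. Hence $f$ is continuous. It is strictly increasing by homogeneity and positivity, and the same arguments apply to $g$. Now (8) says that $f^*=g$ and $g^*=f$.

Since $f_{\mathcal N'}(y)=g(\alpha y)$, we also get $f_{\mathcal N'}^*(x)=f_{\mathcal N}(x/\alpha)$. This proves (4) for networks with $h<0$.

Finally, the equality cases of (7) supply a positive quasi-supgradient at every positive point, on both sides. The last assertion follows from (2) and Euler's identity. □

A single path with unit weights gives the pair (1). If all inputs have the interval $[\ell,h]$, we get the C.E.S. functions with exponent $1/h\in(-\infty,0)\cup(0,1)$. In general, $f_{\mathcal N}$ and $f_{\mathcal N}^*$ are each evaluated by a number of additions, multiplications and powers that is linear in the number of arcs.

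## 3 Duality for Nonseparable Criteria

Let $X\subset\mathbb R^n_+$ be a compact convex normal set with nonempty interior, and let $P=\{p\ge0:p^Tx\le1\ \forall x\in X\}$. Split $x$ into blocks $x^1,\dots,x^k$. Theorem 1 and [23, Theorems 8 and 9] give the following extension of [23, Example 1].

**Corollary 1** *Let $\mathcal N_1,\dots,\mathcal N_k$ be graded networks with length vectors $\alpha^1,\dots,\alpha^k$. The dual of maximizing the criteria $f_{\mathcal N_i}(x^i)$ over $X$ is the problem of maximizing the criteria $f_{\mathcal N_i'}(p^i/\alpha^i)$ over $P$. A vector $x\in X$ is weakly Pareto efficient if and only if, for some $p\in P$,*

$$\sum_{i=1}^kf_{\mathcal N_i}(x^i)\,f_{\mathcal N_i'}(p^i/\alpha^i)=1.$$

We next show that such criteria cannot in general be obtained by nesting.

*Example 1* Divide the inputs into two layers $I$ and $J$, with intervals $[\frac12,1]$ and $[1,\frac32]$. Join the layers by a positive matrix $A$, and give weight one to the arcs from $0$ to $I$ and from $J$ to $n+1$. Then

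$$f(x)=\Big(\sum_{j\in J}x_j^{1/3}\Big(\sum_{i\in I}A_{ij}x_i^{1/2}\Big)^{2/3}\Big)^{3/2},\qquad f^*(p)=2\Big(\sum_{i\in I}\frac1{p_i}\Big(\sum_{j\in J}\frac{A_{ij}}{\sqrt{p_j}}\Big)^2\Big)^{-1/2}.$$

Call a set $B$ of inputs *separable* if the ratios $\partial_if/\partial_jf$, for $i,j\in B$, do not depend on the variables outside $B$. This is the classical Leontief-Sono condition. It holds whenever the inputs in $B$ enter $f$ through one smooth aggregate.

**Proposition 1** *In Example 1, the function $f$ determines $A$. If $|I|,|J|\ge2$ and no two rows and no two columns of $A$ are proportional, then no set $B$ with $2\le|B|<n$ is separable.*

*Proof* Put $T=f^{2/3}$, $\theta_j=(x_j/z_j)^{1/3}$ and $\pi_{ij}=A_{ij}x_i^{1/2}\theta_j/T$. Let $\pi_i$ and $\pi_j$ be the row and column sums of this matrix. Differentiation gives $D_k\log f=\pi_k/2$ for every input $k$. For $i\in I$ and distinct $j,j'\in J$, it also gives

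$$D_iD_j\log f=\tfrac16(\pi_{ij}-\pi_i\pi_j),\qquad D_jD_{j'}\log f=-\tfrac16\pi_j\pi_{j'}. \tag{9}$$

So $f$ determines $\pi$. At $x=e$ we have $A_{ij}=T^{3/2}\pi_{ij}\pi_j^{1/2}$, which proves the first assertion.

If $B$ is separable and $k\notin B$, then $D_k\log\pi_i$ is the same for all $i\in B$. Suppose $j,j'\in B\cap J$ are distinct and $i\in I\setminus B$. Then (9) gives $A_{ij}/z_j=A_{ij'}/z_{j'}$ identically, so two columns are proportional. Suppose $i,i'\in B\cap I$ are distinct and $j\in J\setminus B$. Then

$$\frac{A_{ij}}{\sum_kA_{ik}\theta_k}=\frac{A_{i'j}}{\sum_kA_{i'k}\theta_k}\qquad\forall\theta>0,$$

so two rows are proportional. Hence a separable set with two inputs in one layer contains the other layer, and therefore all inputs.

There remains $B=\{i,j\}$ with $i\in I$ and $j\in J$. For $j'\in J\setminus\{j\}$, (9) would give $\pi_{ij'}=0$, which is false. □

One could try to imitate a network by using each input in several nests. A *C.E.S. formula* is a finite tree whose leaves are variables, with repetition allowed, and whose inner nodes are linear, C.E.S., Cobb-Douglas or Leontief functions with positive weights. Karchmer and Wigderson [11] proved that a monotone Boolean formula deciding whether two given vertices of an undirected graph on $m$ vertices are connected has $m^{\Omega(\log m)}$ leaves. Their bound transfers directly.

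**Theorem 2** *There is $c>0$ such that, for infinitely many $n$, some graded network $\mathcal N$ with $n$ inputs has the following property. Every C.E.S. formula $F$ satisfying $C^{-1}f_{\mathcal N}\le F\le Cf_{\mathcal N}$ on $\mathbb R^n_{++}$, for some finite $C$, has at least $n^{c\log n}$ leaves.*

*Proof* Take as inputs the triples $(k,i,j)\in\{1,\dots,m\}^3$, with $i=1$ when $k=1$ and $j=m$ when $k=m$. Give $(k,i,j)$ the interval $[1+\frac{k-1}m,1+\frac km]$. Use unit arcs from $(k,i,j)$ to every input $(k+1,j,j')$, from $0$ to the first layer, and from the last layer to $n+1$.

Given a graph on $\{1,\dots,m\}$, set $x_{(k,i,j)}=1$ if $i=j$ or $ij$ is an edge, and $0$ otherwise. All exponents in (3) are positive, so $f_{\mathcal N}(x)>0$ exactly when $1$ and $m$ are connected. By continuity, $F$ has the same zeros as $f_{\mathcal N}$.

Each inner node of $F$ is positive either exactly when some argument is positive, or exactly when all are. So positivity of $F$ is computed by a monotone Boolean formula with the same leaves. Since $n\le m^3$, the bound follows from [11]. □

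## 4 Rational Quasi-Supgradients

We now turn to the second property of (1). Rational functions have real coefficients, and *generic* means outside the zero set of some nonzero polynomial. The case $n=1$ is trivial throughout, so we argue for $n\ge2$.

It is convenient to work with expenditure shares. For rational maps $s$ and $\tilde s$, put

$$\Phi(x)=s(x)/x,\qquad \Psi(p)=\tilde s(p)/p.$$

We call the pair $(s,\tilde s)$ *admissible* if, at all positive points where the maps are defined, they take values in $\Delta$ and satisfy the following conditions.

**(A)** For all $\xi,\eta$ orthogonal to $s(x)$,

$$\eta^TD_\xi s=\xi^TD_\eta s,\qquad \xi^TD_\xi s\le\sum_is_i\xi_i^2. \tag{10}$$

The same holds for $\tilde s$.

**(B)** If $p^Tx<1$, then $\Phi(x)^T\Psi(p)\ge1$.

These are forms of Antonelli's integrability conditions and of the weak axiom of revealed preference. They are symmetric in $s$ and $\tilde s$. By continuity, it suffices to verify them at generic points.

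**Lemma 1** *Let $f\in\mathcal F$, and let $\Phi,\Psi$ be rational maps with $\Phi(x)\in\partial^*f(x)$ and $\Psi(p)\in\partial^*f^*(p)$ for generic $x,p>0$. Then $s=x\Phi$ and $\tilde s=p\Psi$ form an admissible pair.*

*Proof* The values lie in $\Delta$ by the definition of a quasi-supgradient.

Near a generic point, the level set of $f$ is the graph $x(y)=y+\chi(y)e$, $y\perp e$, of a convex function $\chi$. Since $f$ is strictly increasing, $f(z)\ge f(x)$ implies $\Phi(x)^Tz\ge1$. So $\Phi$ is a continuous field of supporting normals to this graph, and $\chi$ is $C^1$. Its gradient is a smooth function of $(y,\chi(y))$, so $\chi$ is $C^2$.

Differentiate $\Phi(x(y))^T\partial x/\partial y=0$. This shows that the bilinear form given by the Jacobian of $\Phi$ on the tangent space is $-(e^T\Phi)\nabla^2\chi$, which is symmetric and negative semidefinite. On the tangent vectors $x\xi$ and $x\eta$ its value is $\eta^TD_\xi s-\sum_is_i\xi_i\eta_i$. This proves (10), and the same argument applies to $f^*$ on $\mathbb R^n_{++}$.

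If $p^Tx<1$, then $f(\Psi(p))\ge f(x+\delta e)>f(x)$ for small $\delta>0$. Since $x$ maximizes $f$ under the constraint $\Phi(x)^Tz\le1$, condition (B) follows. □

**Lemma 2** *Let $(s,\tilde s)$ be admissible.*

(i) *If $s_j\equiv0$, then $s$ does not depend on $x_j$. Deleting the coordinates with $s_j\equiv\tilde s_j\equiv0$ leaves an admissible pair.*

(ii) *If $x>0$, $q=\Phi(x)>0$ and $\Psi$ is defined at $q$, then $\Psi(q)=x$ and $\tilde s(q)=s(x)$.*

*Proof* (i) Take $\xi$ to be the $j$th unit vector in (10). Then $\eta^TD_js=0$ for all $\eta\perp s$, so $D_js$ is a multiple of $s$. Its coordinates sum to zero, so it vanishes. After deletion, (A) is inherited, and (B) follows by giving small values to the deleted variables.

(ii) We use Minty's device. Let $z\ge0$ with $z^Tx<1$, and put $p=(1-\lambda)q+\lambda z$ for small $\lambda>0$. By (B), $q^T\Psi(p)\ge1=p^T\Psi(p)$, so $z^T\Psi(p)\le1$. Letting $\lambda\to0$ and varying $z$ gives $\Psi(q)\le x$. Since $q>0$ and $q^T\Psi(q)=1=q^Tx$, equality holds. □

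We first classify the pairs that depend on one monomial.

**Lemma 3** *Let $(s,\tilde s)$ be admissible and let $b\in\mathbb Z^n\setminus\{0\}$. If $s$ is a rational function of $u=x^b$ and $\tilde s$ is a rational function of $v=p^b$, then $s$ and $\tilde s$ are equal to the same constant.*

*Proof* Being bounded rational functions of one variable, both maps are defined at all positive points. Let $S=\{i:s_i\not\equiv0\}$. Suppose $\tilde s_j(p)>0$ for some $j\notin S$. Then $\sum_{i\in S}p_i\Psi_i(p)<1$, so there is $x>0$ with $p^Tx<1$ and $x_i>\Psi_i(p)$ for $i\in S$. This gives $\Phi(x)^T\Psi(p)<1$, contrary to (B).

By symmetry, $s$ and $\tilde s$ have the same identically zero coordinates. We delete these by Lemma 2(i); if either map is nonconstant, $b$ vanishes in the deleted coordinates. Now Lemma 2(ii) applies at generic points, in both directions. In particular, if one map is constant, the other is the same constant.

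Suppose both are nonconstant. Put $V(u)=s(u)^b/u$ and $U(v)=\tilde s(v)^b/v$. Lemma 2(ii) gives $U(V(u))=u$, so $U$ and $V$ are mutually inverse Möbius transformations. Both map $[0,\infty]$ into itself, so $V(u)=Cu^{\pm1}$.

Write $\dot s=u\,ds/du$, so that $D_\xi s=(b^T\xi)\dot s$. At a point with $s>0$ and $\dot s\ne0$, put

$$\xi=\dot s/s,\qquad Q=\xi^T\dot s=\sum_is_i\xi_i^2>0.$$

Then $\xi\perp s$. Since $s(u)^b$ equals $C$ or $Cu^2$, we have $b^T\xi\in\{0,2\}$. The inequality in (10) reads $(b^T\xi)Q\le Q$, so $b^T\xi=0$. The equality in (10) now gives $(b^T\eta)Q=0$ for all $\eta\perp s$. Hence $s$ is proportional to $b$ at all such points. As $e^Ts=1$, the map $s$ is constant, a contradiction. □

To use this lemma we pass to initial forms, as in tropical geometry [12]. For $w\in\mathbb R^n$ and a nonzero Laurent polynomial $R$, let $\nu_w(R)$ be the minimum of $m^Tw$ over the exponents $m$ of $R$. Let $\operatorname{in}_wR$ be the sum of the terms attaining it. Extend these notions to quotients, and put $\nu_w(0)=+\infty$. For $R\neq0$, the function $w\mapsto\nu_w(R)$ is continuous and piecewise linear.

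Write $\varepsilon^wx=(\varepsilon^{w_i}x_i)_i$. As $\varepsilon\downarrow0$,

$$\varepsilon^{-\nu_w(R)}R(\varepsilon^wx)\to\operatorname{in}_wR(x),$$

with all derivatives, near generic points. If $R$ is bounded on $\mathbb R^n_{++}$, then $\nu_w(R)\ge0$, and the limit

$$R^w(x)=\lim_{\varepsilon\downarrow0}R(\varepsilon^wx)$$

exists generically. It is zero exactly when $\nu_w(R)>0$. It is a rational function of the monomials with exponents in $\Lambda_w=\mathbb Z^n\cap w^\perp$. Moreover, $(R^w)^{w'}=R^{w+\delta w'}$ for small $\delta>0$. For a vector map $s$ we denote the componentwise limit by $s^{[w]}$.

Let $W$ be the set of those $w$ for which $\Lambda_w$ has rank at most one. Its complement is a countable union of subspaces of codimension two. So $W$ is connected and meets every hyperplane through the origin in a dense subset of that hyperplane.

**Lemma 4** *Let $(s,\tilde s)$ be admissible. There is $\alpha\in\Delta$, called the limit vector of the pair, such that*

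$$s^{[w]}=\tilde s^{[-w]}=\alpha\qquad\forall w\in W.$$

*For every $w\in\mathbb R^n$, the pair $(s^{[w]},\tilde s^{[-w]})$ is admissible and has the same limit vector.*

*Proof* Conditions (A) and (B) are preserved by the substitutions $x\mapsto\varepsilon^wx$ and $p\mapsto\varepsilon^{-w}p$, and they pass to the limit. So every limit pair is admissible.

For $w\in W$, Lemma 3 shows that both members of the limit pair equal a constant $\alpha(w)$. For fixed $\alpha$, the conditions $\nu_w(s_i-\alpha_i)>0$ are open in $w$. Thus $\alpha(w)$ is locally constant on $W$, and hence constant.

For the last assertion, choose $w'$ and a small $\delta>0$ with $\Lambda_{w'}=\Lambda_{w+\delta w'}=\{0\}$. Then $(s^{[w]})^{[w']}=s^{[w+\delta w']}=\alpha$. □

## 5 Rigidity of the Cobb-Douglas Function

By Lemma 4, an admissible pair approaches one Cobb-Douglas pair in all directions of $W$. This alone does not make $s$ constant, since a nonzero bounded rational function can tend to zero in all those directions. We first show that no input disappears in the limit.

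**Lemma 5** *Let $\alpha$ be the limit vector of an admissible pair. If $\alpha_j=0$, then $s_j\equiv\tilde s_j\equiv0$.*

*Proof* Let $Z=\{j:\alpha_j=0\}$, let $S$ be its complement, and let $w$ be the indicator vector of $Z$. Put $r=s^{[w]}$ and $\sigma=w^Tr$. Note that $D_wr=0$.

We claim that $\sigma\equiv0$. Suppose not. For arbitrary $\xi$ and $\eta$, apply the equality in (10), for the map $r$, to the vectors $\xi-(r^T\xi/\sigma)w$ and $\eta-(r^T\eta/\sigma)w$. It gives $\eta^TD_\xi(r/\sigma)=\xi^TD_\eta(r/\sigma)$, that is,

$$D_i(r_j/\sigma)=D_j(r_i/\sigma)\qquad\forall i,j. \tag{11}$$

If $\Lambda_{w'}=\{0\}$, then $\operatorname{in}_{w'}\sigma=Cx^m$ for some integer vector $m$, and $r^{[w']}=\alpha$. Substitute $\varepsilon^{w'}x$ in (11), multiply by $\varepsilon^{m^Tw'}$, and let $\varepsilon\to0$. We obtain $m_i\alpha_j=m_j\alpha_i$, so $m$ is a multiple of $\alpha$.

Only finitely many $m$ can occur. Hence $|\nu_{w'}(\sigma)|\le C'|\alpha^Tw'|$ for a constant $C'$ and a dense set of $w'$, and by continuity for all $w'$. Take $w'\in W$ orthogonal to $\alpha$. Then $\nu_{w'}(\sigma)=0$, so $\sigma^{w'}\ne0$. But Lemma 4 gives $\sigma^{w'}=w^T\alpha=0$. This proves the claim.

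Since $r\ge0$, it follows that $\nu_w(s_j)>0$ for $j\in Z$. As $w$ is an integer vector, $\nu_w(s_j)\ge1$. Therefore, for generic $x>0$, the vector $\Phi(\varepsilon^wx)$ has a finite limit $q(x)$, which is rational in $x$, while $\varepsilon^wx\to(x_S,0)$.

We have $q_S=r_S/x_S$. After rescaling in a direction of $W$, this map converges with its derivatives to $\alpha_S/x_S$. So $q_S$ is positive and has rank $|S|$ at generic points. Consequently the vectors

$$p=(q_S(x),p_Z),\qquad x\text{ generic},\quad p_Z>q_Z(x),$$

fill a set with nonempty interior in $\mathbb R^n_{++}$.

Take such a $p$ at which $\Psi$ is defined. Since $p^T(\varepsilon^wx)\to1$, we may apply (B) to $\varepsilon^wx$ and $\lambda p$, for $\lambda<1$ close to $1$ and small $\varepsilon$. Letting $\varepsilon\to0$ and then $\lambda\to1$ gives

$$q(x)^T\Psi(p)\ge1=p^T\Psi(p).$$

This forces $\Psi_Z(p)=0$. By rationality $\tilde s_Z\equiv0$, and by symmetry $s_Z\equiv0$. □

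It remains to treat a positive limit vector. A nonconstant $s$ would have a complex pole. We shall approach such a pole at a rate for which $s$ has a finite limit different from $\alpha$, and show that $\tilde s\circ\Phi$ still tends to $\alpha$.

**Proposition 2** *Every admissible pair is constant: $s=\tilde s=\alpha$.*

*Proof* By Lemmas 5 and 2(i), we may assume $\alpha>0$. After rescaling, $\Phi$ converges with its derivatives to $\alpha/x$. So $\Phi$ is generically positive with nonzero Jacobian determinant, and Lemma 2(ii) gives the identity of rational maps

$$\tilde s\circ\Phi=s. \tag{12}$$

It therefore suffices to prove $s=\alpha$. Suppose otherwise, and write

$$s_i-\alpha_i=R_i/G,\qquad \tilde s_i-\alpha_i=\tilde R_i/\tilde G$$

with Laurent polynomials, where $G,R_1,\dots,R_n$ have no common factor.

*Step 1: choice of coordinates.* The Newton polytope of $G$ has dimension at least two. Otherwise some $w\in W$ satisfies $\nu_w(G)+\nu_{-w}(G)=0$. For $R_i\ne0$ we have $\nu_w(R_i)+\nu_{-w}(R_i)\le0$, so $\nu_w(R_i/G)$ and $\nu_{-w}(R_i/G)$ could not both be positive, contrary to Lemma 4.

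So this polytope has an edge whose primitive direction $b\in\mathbb Z^n$ is not parallel to $\alpha$. The vectors $w$ whose minimum over the polytope is attained exactly on this edge form a nonempty open cone in $b^\perp$. Any such $w$ in $W$ has the following properties:

(a) $\nu_w(R_i)>\nu_w(G)$ and $\nu_{-w}(\tilde R_i)>\nu_{-w}(\tilde G)$ for all $i$;

(b) $\operatorname{in}_wG$ is a monomial times a polynomial in $x^b$ with at least two terms;

(c) $\operatorname{in}_{-w}\tilde G$ is a monomial times a nonzero polynomial in $p^b$.

These properties persist under small perturbations within $b^\perp$ and under positive scaling. We fix a primitive integer vector $w\perp b$ that has them.

Extend $w^1=w$ to a basis $w^1,\dots,w^{n-1}$ of $\mathbb Z^n\cap b^\perp$, and choose $w^n\in\mathbb Z^n$ with $b^Tw^n=1$. The substitution

$$x_i=t^{w^1_i}\,y_2^{w^2_i}\cdots y_{n-1}^{w^{n-1}_i}\,u^{w^n_i}$$

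is an invertible monomial change of variables. Under it $x^b=u$, and $\nu_w$ is the order in $t$. After multiplication by a common monomial, $G$ and the $R_i$ are polynomials in $t$ and $u$, and

$$G=G_0(u)+O(t),\qquad R_i=O(t).$$

By (b), $G_0$ has a root $c\in\mathbb C\setminus\{0\}$.

Let $K$ be an algebraic closure of $\mathbb C(y)$. By the Newton-Puiseux theorem, $G$ has a root $u=\rho\in K((t^{1/M}))$, for some $M$, that equals $c$ plus terms of positive order. By Gauss's lemma and coprimality, some $R_i$ does not vanish at $\rho$.

*Step 2: the rate of approach.* For a polynomial $H=\sum_kH_k(u-\rho)^k$ and a real $\kappa\ge0$, put

$$\mu_\kappa(H)=\min_k(\operatorname{ord}_tH_k+k\kappa).$$

Let $\zeta$ be a new variable. For rational $\kappa$, the number $\mu_\kappa(H)$ is the order in $t$ of $H(\rho+t^\kappa\zeta)$. If also $\kappa>0$ and $H\ne0$, the leading coefficient of this series is a polynomial in $\zeta$ whose degree is the left derivative of $\kappa\mapsto\mu_\kappa(H)$.

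The function $\kappa\mapsto\min_i\mu_\kappa(R_i)-\mu_\kappa(G)$ is continuous and piecewise linear with rational coefficients. It is positive at $0$. It tends to $-\infty$, because $G(\rho)=0$ and some $R_i(\rho)\ne0$. From now on $\kappa>0$ is its first zero, which is rational.

After enlarging $M$, the substitution $u=\rho+t^\kappa\zeta$ embeds $\mathbb R(x)$ in the field $L=K(\zeta)((t^{1/M}))$. In $L$, every $s_i$ has nonnegative order. Let $\bar s\in K(\zeta)^n$ be the vector of constant terms. By the choice of $\kappa$, we have $\bar s\ne\alpha$.

If $\bar s_i\ne\alpha_i$, then $\mu(R_i)-\mu(G)$ vanishes at $\kappa$ and is positive to the left of it. Its left derivative is negative, so the numerator of $\bar s_i-\alpha_i$ has smaller degree in $\zeta$ than the denominator. Thus

$$\bar s\ne\alpha,\qquad \bar s\big|_{\zeta=\infty}=\alpha. \tag{13}$$

*Step 3: the direction of $\bar s-\alpha$.* The equality in (10) says that the form $\omega=\sum_is_i\,dx_i/x_i$ satisfies $\omega\wedge d\omega=0$. This is an identity of rational functions, so it remains valid in $L$.

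Consider the derivations $\delta_1=t\,\partial/\partial t$, $\delta_k=y_k\,\partial/\partial y_k$ for $1<k<n$, and $\delta_n=\partial/\partial\zeta$. Those in $y$ extend uniquely to $K$, and all act termwise on $L$. They commute and do not lower the order in $t$. Put $\omega_k=\sum_is_i\,\delta_kx_i/x_i$. By the chain rule,

$$\omega_n(\delta_k\omega_l-\delta_l\omega_k)+\omega_k(\delta_l\omega_n-\delta_n\omega_l)+\omega_l(\delta_n\omega_k-\delta_k\omega_n)=0. \tag{14}$$

The constant term of $u$ is the nonzero complex number $c$, so every $\delta_ku/u$ has positive order. Hence $\omega_n$ has positive order, and for $k<n$ the constant term of $\omega_k$ is $\bar\omega_k=\bar s^Tw^k$. Taking constant terms in (14) gives

$$\bar\omega_l\,\frac{\partial\bar\omega_k}{\partial\zeta}=\bar\omega_k\,\frac{\partial\bar\omega_l}{\partial\zeta}\qquad(k,l<n).$$

Since $\alpha$ is not parallel to $b$, we can choose $l<n$ with $\alpha^Tw^l\ne0$. Then $\bar\omega_l\neq0$ by (13), and the ratios $\bar\omega_k/\bar\omega_l$ do not depend on $\zeta$. Again by (13), they equal $\alpha^Tw^k/\alpha^Tw^l$.

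It follows that $\bar s$ is a linear combination of $\alpha$ and $b$. As $e^T\bar s=1$,

$$\bar s=\alpha+\tau\beta,\qquad \beta=b-(e^Tb)\alpha\neq0,\qquad\tau\in K(\zeta).$$

By (13), $\tau$ is nonconstant in $\zeta$, and hence transcendental over $\mathbb C$.

*Step 4: the contradiction.* Let $p=\Phi(x)\in L^n$. Since $\bar s_i=\alpha_i+\tau\beta_i\ne0$, the series $p_i$ has order exactly $-w_i$. The vector $\bar p$ of leading coefficients satisfies

$$\bar p^{\,b}=B(\tau)/c,\qquad B(\tau)=\prod_i(\alpha_i+\tau\beta_i)^{b_i}.$$

The rational function $B$ is nonconstant, because

$$\frac{B'(0)}{B(0)}=\sum_i\frac{b_i^2}{\alpha_i}-\Big(\sum_ib_i\Big)^2>0$$

by the Cauchy-Schwarz inequality and the choice of $b$. Thus $\bar p^{\,b}$ is transcendental over $\mathbb C$, and (c) gives $(\operatorname{in}_{-w}\tilde G)(\bar p)\ne0$.

So $\tilde G(p)$ has order exactly $\nu_{-w}(\tilde G)$, while by (a) every $\tilde R_i(p)$ has larger order. The constant term of $\tilde s(p)$ is therefore $\alpha$. By (12) it is also $\bar s$, which contradicts (13). □

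**Theorem 3** *Let $f\in\mathcal F$. Suppose there are rational maps $\Phi$ and $\Psi$ such that*

$$\Phi(x)\in\partial^*f(x),\qquad\Psi(p)\in\partial^*f^*(p)$$

*for generic $x,p\in\mathbb R^n_{++}$. Then there are $\alpha\in\Delta$ and a strictly increasing function $\varphi$ such that*

$$f(x)=\varphi(x_1^{\alpha_1}\cdots x_n^{\alpha_n})\qquad\forall x>0.$$

*Conversely, every $f\in\mathcal F$ of this form admits such maps, namely $\Phi(x)=\alpha/x$ and $\Psi(p)=\alpha/p$.*

*Proof* By Lemma 1 and Proposition 2, $\Phi(x)=\alpha/x$. So $f(z)\le f(x)$ whenever $(\alpha/x)^Tz<1$, first for generic $x>0$ and then, by continuity, for all $x>0$.

Let $x,z>0$ with $z^\alpha<x^\alpha$. For large $m$ we have $\sum_i\alpha_i(z_i/x_i)^{1/m}<1$. Hence $f$ does not increase along the points with coordinates $x_i(z_i/x_i)^{k/m}$, $k=0,\dots,m$, and so $f(z)\le f(x)$. By continuity this also holds when $z^\alpha=x^\alpha$. Thus $f(x)=\varphi(x^\alpha)$ with $\varphi(t)=f(te)$.

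The converse follows from the arithmetic-geometric mean inequality. □

**Corollary 2** *Let $f\in\mathcal F$. Suppose that, on $\mathbb R^n_{++}$, each of $f$ and $f^*$ is either a rational function or a product $\prod_jg_j^{\lambda_j}$, where the $g_j$ are polynomials positive there and the $\lambda_j$ are real numbers of any sign. Then $f$ has the form in Theorem 3. If $f$ is also homogeneous of degree $d>0$, then $f(x)=Cx^{d\alpha}$.*

*Proof* In both cases the logarithmic gradient is rational and generically nonzero. Apply (2) and Theorem 3. □

*Remark 1* Rationality on one side is not enough: $f(x)=x_1x_2/(x_1+x_2)$ has $f^*(p)=(\sqrt{p_1}+\sqrt{p_2})^2$. Piecewise rationality is not enough either. For $f(x)=x_1(x_1+x_2)$ we have $f^*(p)=4p_2(p_1-p_2)$ when $p_1\ge2p_2$, and $f^*(p)=p_1^2$ otherwise.

## 6 Conclusions

The explicit Cobb-Douglas dual of [23] extends to all graded networks, where the dual criteria are obtained by reversing the arcs. These criteria need not have any nontrivial separable group, and C.E.S. formulas of polynomial size cannot always approximate them within a constant factor. With rational quasi-supgradients on both sides throughout the orthant, no extension beyond increasing transformations is possible for continuous quasiconcave strictly increasing functions. In particular, a generalized Cobb-Douglas function in this class with polynomial factors has a quasiconjugate of the same kind only when it is a function of a single monomial with real exponents. We have not classified all dual pairs that can be written with sums and real powers.
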